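# Projection-Pursuit PCA with General Robust Scores using the Heat Flow on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCoy and Tropp approximate the direction of maximum mean absolute deviation within a factor $(1-\varepsilon)\sqrt{2/\pi}$. This paper extends their theorem from the absolute value to every score $\rho$ that is a nondecreasing concave function of the squared projection. The class contains Huber's score and bounded scores such as Tukey's bisquare. A new method, *heat-flow rounding* (HFR), attains in expectation the ratio $\kappa(\rho)=\inf_{s>0}\mathbb E\rho(sg)/\rho(s)>0.516$, where $g$ is standard normal. For each score, every larger constant ratio is NP-hard. We also prove that the algorithm of McCoy and Tropp reaches the full ratio $\sqrt{2/\pi}$ with constant probability in a single trial.

## 1. Introduction

Projection-pursuit PCA looks for directions in which a robust measure of spread is large [Hub81, LC85]. The resulting optimization problems are nonconvex, and they are usually attacked by heuristics.

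McCoy and Tropp [MT11] gave an algorithm with a guarantee for one measure, the mean absolute deviation. Their method, MDR, solves a semidefinite program to obtain a bound $\alpha_\star\ge\max_{\|v\|_2=1}\|Xv\|_1$. After $K$ rounding trials it returns a unit vector $v_\star$ such that, for $0\le\theta<1$,

$$\mathbb P\Big\{\|Xv_\star\|_1\le\theta\sqrt{2/\pi}\,\alpha_\star\Big\}\le e^{-2K(1-\theta^2)/\pi}.\tag{1.1}$$

It is NP-hard to replace $\sqrt{2/\pi}$ with a larger constant [BRS15], but the theorem has two other limitations. First, the mean absolute deviation has breakdown point zero, so one observation can dictate the answer. The later sharp algorithms that we know of treat power means, which are also unbounded in each observation. Second, the bound (1.1) becomes vacuous as $\theta\to1$. We remove both limitations.

### 1.1. The Data Model

The observations $x_1,\dots,x_n\in\mathbb R^p$ are the rows of a nonzero matrix $X$. We make no distributional assumption.

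### 1.2. Maximizing a Robust Score

For a score $\rho$, as defined in Section 2.1, set

$$f_\rho(v)=\sum_{i=1}^n\rho(\langle x_i,v\rangle),\qquad \mathrm{OPT}_\rho=\max_{\|v\|_2=1}f_\rho(v).$$

Our main result, Theorem 2.4, provides an upper bound $\alpha_\rho\ge\mathrm{OPT}_\rho$ and a unit vector $v_\star$ with

$$f_\rho(v_\star)>(1-\varepsilon)\,\kappa(\rho)\,\alpha_\rho,\qquad \kappa(\rho)=\inf_{s>0}\frac{\mathbb E\rho(sg)}{\rho(s)}.$$

A failure probability of $\delta$ costs one convex program and $O(\varepsilon^{-1}\log\delta^{-1})$ trials. The choice $\rho(y)=|y|$ recovers the guarantee (1.1), with the same upper bound and a smaller failure probability. A matching hardness theorem shows that $\kappa(\rho)$ is the approximation threshold for every score.

The difficulty lies in the unit-norm constraint. For a homogeneous score, one can draw a Gaussian vector and divide by its length afterward. That argument is unavailable for other scores. We instead construct a random vector that lies exactly on the sphere, has prescribed second moments, and does at least as well as the Gaussian for all observations and all scores.

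### 1.3. Rounding without a Loss Factor

Our second result concerns MDR itself. Theorem 3.1 shows that the probability in (1.1) is at most $e^{-K/7400}$, even at $\theta=1$. The number of trials therefore drops from $O(\varepsilon^{-1}\log\delta^{-1})$ to $O(\log\delta^{-1})$, and the factor $1-\varepsilon$ disappears.

### 1.4. Road map

Sections 2 and 3 present the two results, and Section 4 relates them to the literature. The appendices contain the main proofs.

### 1.5. Notation

The letter $g$ denotes a standard normal variable, independent of everything else. We write $A^*$ for the transpose and $\succeq$ for the semidefinite order. A *density matrix* is a real matrix $P\succeq0$ with trace one.

## 2. Heat-Flow Rounding

### 2.1. Scores

A *score* is a function $\rho(y)=\phi(y^2)$, where $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and not identically zero, with $\phi(0)=0$. These conditions imply

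$$\min(1,c^2)\,\rho(y)\le\rho(cy)\le\max(1,c^2)\,\rho(y)\qquad(c,y\in\mathbb R).\tag{2.1}$$

The smoothed function $\bar\rho(y)=\mathbb E\rho(gy)$ is again a score, and $\kappa(\rho)=\inf_{s>0}\bar\rho(s)/\rho(s)$. By (2.1) and Jensen's inequality,

$$0.516<1-\sqrt{2/(\pi e)}=\mathbb E\min(1,g^2)\le\kappa(\rho)\le1.$$

The table gives examples. Its last three values are numerical evaluations of a one-variable infimum, and no proof uses them.

| Score | $\phi(t)$ | $\kappa(\rho)$ |
|---|---|---|
| Absolute value | $\sqrt t$ | $\sqrt{2/\pi}$ |
| Capped square | $\min(t,1)$ | $1-\sqrt{2/(\pi e)}$ |
| Huber | $t$ for $t\le1$; $2\sqrt t-1$ otherwise | $\approx0.77$ |
| Welsch | $1-e^{-t}$ | $\approx0.64$ |
| Tukey bisquare | $1-(1-t)_+^3$ | $\approx0.61$ |

### 2.2. Exceeding the Ratio $\kappa(\rho)$ is NP-Hard

We first identify the limit that any efficient algorithm faces. Appendix C proves the next result by adapting the reduction in [BRS15].

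**Theorem 2.1.** *Fix a score $\rho$ and numbers $s,\varepsilon>0$ with $\bar\rho(s)+\varepsilon<\rho(s)$. For rational $X$, it is NP-hard to distinguish the following cases.*

- *(Yes) Some unit vector $u$ has $|\langle x_i,u\rangle|\ge s$ for all $i$, so that $\mathrm{OPT}_\rho\ge n\rho(s)$.*
- *(No) $\mathrm{OPT}_\rho\le n(\bar\rho(s)+\varepsilon)$.*

*In particular, it is NP-hard to approximate $\mathrm{OPT}_\rho$ within any constant ratio in $(\kappa(\rho),1]$.*

### 2.3. The Convex Relaxation

Replacing $vv^*$ with a density matrix gives the convex program

$$\alpha_\rho=\max\Big\{\Phi(P):=\sum_{i=1}^n\phi(x_i^*Px_i)\ :\ P\succeq0,\ \operatorname{trace}P=1\Big\}.\tag{2.2}$$

The bound used by MDR is defined by

$$\alpha_\star^2=\max\{\operatorname{trace}(XX^*Z):Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.\tag{2.3}$$

A short duality argument, given in Appendix D, connects the two programs.

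**Fact 2.2.** *If $\rho(y)=|y|$, then $\alpha_\rho=\alpha_\star$.*

### 2.4. The HFR Algorithm

We round a density matrix by running Brownian motion on an increasing sequence of spheres. Brownian motion on a unit sphere always means the diffusion generated by half the Laplace–Beltrami operator.

> **Algorithm 1: Heat-Flow Rounding**
>
> INPUT: A matrix $X$, a score $\rho$, and a number of trials $K$.
>
> OUTPUT: A unit vector $v_\star$ and the value $\alpha_\rho$.
>
> 1. Find a maximizer $P$ of (2.2).
> 2. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $P$, with orthonormal eigenvectors $e_1,\dots,e_p$. Let $r$ be the multiplicity of $\lambda_1$. Put $\lambda_{p+1}=0$ and
> $$E_k=\operatorname{span}(e_1,\dots,e_k),\qquad m_k=\sum_{j\le k}(\lambda_j-\lambda_{k+1}).$$
> 3. Perform $K$ independent trials of the following procedure.
>    - (a) Draw $v$ uniformly from the unit sphere of $E_r$.
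>    - (b) For $k=r+1,\dots,p$, move $v$ by Brownian motion on the unit sphere of $E_k$ for time $\tau_k=k^{-1}\log(m_k/m_{k-1})$.
> 4. Return the trial vector $v_\star$ with the largest value of $f_\rho$.

The times $\tau_k$ are finite and nonnegative because $0<m_r\le\dots\le m_p=1$. Steps 2 and 3 depend only on $P$. Their key property is a comparison with the Gaussian distribution.

**Theorem 2.3.** *Let $P$ be any density matrix, and let $v$ be the unit vector from one trial. Then $\mathbb Evv^*=P$. For every $x\in\mathbb R^p$ and every convex Lipschitz function $\psi$ on $[0,\infty)$,*

$$\mathbb E\psi(\langle x,v\rangle^2)\le\mathbb E\psi(g^2\,x^*Px).\tag{2.4}$$

*Moreover, $\mathbb E\rho(\langle x,v\rangle)\ge\bar\rho(\sqrt{x^*Px})$ for every score $\rho$.*

This comparison leads to the main result. Both theorems are proved in Appendix A.

**Theorem 2.4.** *Let $\rho$ be a score, and write $\kappa=\kappa(\rho)$. Then $\alpha_\rho\ge\mathrm{OPT}_\rho$, and each trial of Algorithm 1 satisfies $\mathbb Ef_\rho(v)\ge\kappa\alpha_\rho$. For $0\le\theta<1$,*

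$$\mathbb P\{f_\rho(v_\star)\le\theta\kappa\alpha_\rho\}\le\Big(\frac{1-\kappa}{1-\theta\kappa}\Big)^K.\tag{2.5}$$

*If Step 1 uses $\bar\rho$ in place of $\rho$, then each trial satisfies $\mathbb Ef_\rho(v)\ge\mathrm{OPT}_{\bar\rho}$.*

Write $\theta=1-\varepsilon$. Since $\kappa>1/2$, the right side of (2.5) is at most $(1+\varepsilon)^{-K}$ for every score. For the absolute value it is at most $(1+3.9\varepsilon)^{-K}\le e^{-1.5\varepsilon K}$. This is smaller than the bound in (1.1), because $2(1-\theta^2)/\pi\le4\varepsilon/\pi$.

The last claim of the theorem adapts to the data. On the Yes instances of Theorem 2.1, it gives expected value at least $n\bar\rho(s)$. The algorithm therefore matches the hardness bound at every level $s$.

Bounded scores also protect against arbitrary corruption. If $\rho\le1$, replacing $m$ observations changes $f_\rho$ by at most $m$ in each direction. A successful run on the corrupted data thus has value at least $\theta\kappa\,\mathrm{OPT}_\rho-2m$ on the clean data.

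### 2.5. Implementation of Algorithm 1

Assume that $\phi$ can be evaluated efficiently. On the feasible set of (2.2), we have $0\le\Phi\le p\,\Phi(I/p)\le p\,\alpha_\rho$. The ellipsoid method [GLS93] therefore solves (2.2) to relative accuracy $\varepsilon$ in polynomial time.

A random walk can replace the Brownian motion. To take a *step of duration $h$* in $E_k$, draw a standard normal vector $\xi$ in $E_k\cap v^\perp$ and normalize $v+\sqrt h\,\xi$. As in [MT11], we allow real arithmetic and Gaussian samples.

**Proposition 2.5.** *Let $0<\varepsilon<1/20$. Let $P_0$ be a density matrix with $\Phi(P_0)\ge(1-\varepsilon)\alpha_\rho$ and unit top eigenvector $e_1$. Apply Steps 2 and 3 to*

$$P=(1-\varepsilon)P_0+\tfrac\varepsilon2\,(e_1e_1^*+I/p),$$

*replacing stage $k$ with $N=\lceil4p\,\varepsilon^{-9}\log^2(2/\varepsilon)\rceil$ steps of duration $\tau_k/N$. The resulting unit vector $\hat v$ satisfies $\mathbb Ef_\rho(\hat v)\ge(\kappa(\rho)-8\varepsilon)\alpha_\rho$.*

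The proof is in Appendix B. It follows that (2.5) holds with $\kappa-8\varepsilon$ in place of $\kappa$, in time polynomial in the input size, $K$ and $1/\varepsilon$. We have not optimized $N$.

### 2.6. Extension to Scales with a High Breakdown Point

Let $\rho$ be a score with $\rho(y)=1$ for $|y|\ge1$, such as the bisquare. For $0<b<1$, the associated *M-scale* is

$$S_b(y)=\sup\Big\{s>0:\sum_i\rho(y_i/s)\ge bn\Big\},\qquad\sup\emptyset=0.$$

Its asymptotic breakdown point is $\min(b,1-b)$ [Hub81]. Write $S_b^\star=\sup_{\|u\|_2=1}S_b(Xu)$.

Call $s>0$ *admissible* if (2.2) has value at least $bn$ for the score $\rho(\cdot/s)$. Every $s<S_b^\star$ is admissible. Admissibility is monotone in $s$, so one can search for $s$ by bisection.

**Corollary 2.6.** *Fix a rational $b\in(0,1)$ and a number $\gamma\in(0,1)$.*

*(a) Given an admissible $s$, one convex program and $O((\gamma b)^{-1}\log\delta^{-1})$ trials produce a unit vector $v$ with $S_{(1-\gamma)b}(Xv)\ge\gamma s$, except with probability $\delta$.*

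*(b) There is a constant $c_\rho>0$, depending only on $\rho$, such that it is NP-hard to distinguish $S_b^\star\ge1$ from $S^\star_{(1-c_\rho\gamma)b}\le\gamma$.*

Thus a relative slack of $\gamma$ in the parameter $b$ yields a ratio of order $\gamma$, and this order is optimal. Without slack, no constant ratio is possible unless P = NP.

*Proof.* (a) Round the solution of (2.2) for the score $\rho(\cdot/s)$, and evaluate each trial by $W=\sum_i\rho(\langle x_i,v\rangle/(\gamma s))$. Theorem 2.3 and (2.1) give

$$\mathbb EW\ge bn\,\mathbb E\min(1,g^2/\gamma^2)\ge bn\Big(1-\frac{4\gamma}{3\sqrt{2\pi}}\Big)\ge(1-0.6\gamma)\,bn.$$

Since $W\le n$, the event $W\ge(1-\gamma)bn$ has probability at least $0.4\gamma b$.

(b) Bounding the normal density below on $[-1,1]$ gives $\mathbb E\rho(g/\gamma)\le1-2c_\rho\gamma$, where $2c_\rho=(2\pi e)^{-1/2}\int_{-1}^1(1-\rho)>0$. Apply Theorem 2.1 to the score $\rho(\cdot/\gamma)$ with $s=1$ and $\varepsilon=c_\rho\gamma/2$. Replicate the rows equally and append zero rows, so that the replicated rows form a fraction $b$ of the total. The Yes case gives $S_b^\star\ge1$. In the No case, the average of $\rho(\langle x_i,v\rangle/\gamma)$ is less than $(1-c_\rho\gamma)b$ for every unit $v$. ∎

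## 3. MDR without a Loss Factor

We now return to the algorithm of [MT11]. It factors a maximizer of (2.3) as $Z=RR^*$. A trial draws a standard normal vector $\xi$ and forms

$$z=R\xi,\qquad y=\operatorname{sgn}(z),\qquad v=X^*y/\|X^*y\|_2.$$

The output $v_\star$ maximizes $\|Xv\|_1$ over $K$ independent trials.

**Theorem 3.1.** *For every nonzero $X$, one MDR trial satisfies*

$$\mathbb P\Big\{\|Xv\|_1>\sqrt{2/\pi}\,\alpha_\star\Big\}\ge\frac1{368064\,(\pi-3)^2}>\frac1{7400}.$$

*Hence $\|Xv_\star\|_1>\sqrt{2/\pi}\,\alpha_\star$ except with probability $e^{-K/7400}$.*

The proof, in Appendix D, reduces success to the positivity of a centered function of $z$. A fixed share of the variance of that function lies in Hermite degree four, so a fourth-moment argument applies. The numerical constant is conservative. What matters is that it does not depend on $n$, $p$ or the data.

## 4. Previous Work

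### 4.1. The Absolute Value and Other Powers

The constant in (1.1) comes from the little Grothendieck theorem and its algorithmic forms [Nes98, AN06]. Briët, Regev and Saket proved the matching NP-hardness [BRS15]. Naor, Regev and Vidick obtained a constant ratio for several components at once [NRV14], a problem that we do not treat.

The expected ratio for (2.3) can be raised by a term of order $1/n$ [BOV10], and by order $1/\sqrt n$ after rank reduction [FW14]. With Markov's inequality, these results remove the loss factor, but they need a number of trials that grows with $n$. Theorem 3.1 needs only a constant number. Its proof uses the classical fourth-moment method; see [HLNZ08] for another application to semidefinite rounding.

The closest antecedent of Section 2 is the work of Ebrahimnejad, Nagda and Oveis Gharan [ENO24]. Building on [Ste05, BGGLT23, YP21], they determine the approximation threshold for power means with exponent $-1<q<2$. They also observe that the hardness machinery extends to means that are concave in the square. Theorem 2.1 is an adaptation of that machinery. The matching algorithms in these papers rely on homogeneity, and our main contribution is a matching algorithm that does not.

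### 4.2. General Scores

Projection-pursuit PCA with general robust scales goes back to [Hub81, LC85]; see [LM18] for a survey. Battaglino and Koyuncu [BK20] apply gradient ascent to sums of general functions of the projections. We know of no earlier sharp worst-case ratio for Huber's score or for a bounded score. The formula for $\kappa$ resembles the Poisson concavity ratio that governs concave coverage problems [BFF21].

### 4.3. Diffusions

Brownian motion has been used to round relaxations of discrete problems [CN18, ABGNSS20]. Our Lemma A.2 follows a classical method for comparing diffusions by propagating convexity [Haj85, EJS98]. To our knowledge, the construction on nested spheres and the resulting Theorem 2.3 are new.

## Appendix A. Proof of Theorems 2.3 and 2.4

We start with two supporting lemmas. Say that a random vector $v$ is *dominated by* a matrix $P\succeq0$ if (2.4) holds for all $x$ and all convex Lipschitz $\psi$.

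**Lemma A.1.** *If $\psi$ is convex and Lipschitz on $[0,\infty)$, then so is $U(t)=\mathbb E\psi((\sqrt t+\sigma g)^2)$, for each $\sigma\ge0$.*

*Proof.* Assume $\sigma>0$. By the Poisson representation of the noncentral chi-square law, $(\sqrt t+\sigma g)^2$ has the law of $\sigma^2\chi^2_{1+2J}$, where $J$ is Poisson with mean $\mu=t/(2\sigma^2)$. Put $b_j=\mathbb E\psi(\sigma^2\chi^2_{1+2j})$. Then $U=\mathbb Eb_J$, and

$$\frac{dU}{d\mu}=\mathbb E(b_{J+1}-b_J),\qquad\frac{d^2U}{d\mu^2}=\mathbb E(b_{J+2}-2b_{J+1}+b_J).$$

The first differences are bounded by $2\sigma^2\operatorname{Lip}(\psi)$ in absolute value. For independent $W\sim\sigma^2\chi^2_{1+2j}$ and $Y,Y'\sim\sigma^2\chi^2_2$, the $j$th second difference equals

$$\mathbb E\big[\psi(W+Y+Y')-\psi(W+Y)-\psi(W+Y')+\psi(W)\big].$$

Convexity makes this quantity nonnegative. ∎

**Lemma A.2.** *Let $w_s$ be Brownian motion on the unit sphere of $\mathbb R^k$, with $k\ge2$. If $w_0$ is dominated by $P$, then $w_\tau$ is dominated by $e^{-k\tau}P+(1-e^{-k\tau})I/k$.*

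*Proof.* Rescaling $\psi$ reduces the claim to unit vectors $x$. We may also assume that $\psi$ is smooth with bounded derivatives of every positive order. Indeed, extending $\psi$ affinely to the left and mollifying gives uniform convex approximations of this kind.

The coordinate $y_s=\langle x,w_s\rangle$ is a diffusion on $[-1,1]$ with generator

$$\mathcal L=\tfrac12(1-y^2)\,\partial_y^2-\tfrac{k-1}2\,y\,\partial_y.$$

We compare it with an Ornstein–Uhlenbeck process. Put $\sigma_s^2=(1-e^{-ks})/k$ and

$$h(s,y)=\mathbb E\psi\big((e^{-ks/2}y+\sigma_sg)^2\big).$$

This function is smooth and solves $\partial_sh=\frac12h_{yy}-\frac k2yh_y$. By Lemma A.1, we can write $h(s,y)=U_s(y^2)$ with $U_s$ convex and Lipschitz. For $y\ne0$,

$$\mathcal Lh-\partial_sh=-\tfrac12\big(y^2h_{yy}-yh_y\big)=-2y^4\,U_s''(y^2)\le0,$$

and the middle expression vanishes at $y=0$. By Itô's formula, $h(\tau-s,y_s)$ is a bounded supermartingale for $0\le s\le\tau$. With $a=x^*Px$, we obtain

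$$\mathbb E\psi(y_\tau^2)\le\mathbb EU_\tau(y_0^2)\le\mathbb EU_\tau(ag^2)=\mathbb E\psi\big((e^{-k\tau}a+\sigma_\tau^2)\,g^2\big).$$

The second inequality applies the hypothesis to $U_\tau$. The equality holds because a sum of independent centered normal variables is normal. ∎

*Proof of Theorem 2.3.* Let $\Pi_k$ be the orthogonal projector onto $E_k$. For $k\ge r$, define

$$P_k=\frac1{m_k}\sum_{j\le k}(\lambda_j-\lambda_{k+1})\,e_je_j^*.$$

Then $P_r=\Pi_r/r$ and $P_p=P$. We show by induction that the vector after stage $k$ is dominated by $P_k$. Only the projection of $x$ onto $E_k$ matters at that stage.

For the base case, let $G$ be centered normal with covariance $\Pi_r/r$. Write $G=\|G\|_2\,v$. The direction $v$ is uniform and independent of $\|G\|_2$, and $\mathbb E\|G\|_2^2=1$. Hence $\langle x,v\rangle^2=\mathbb E[\langle x,G\rangle^2\mid v]$, and Jensen's inequality gives the domination.

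For $k>r$, we have

$$m_kP_k=m_{k-1}P_{k-1}+(\lambda_k-\lambda_{k+1})\Pi_k,\qquad m_k-m_{k-1}=k(\lambda_k-\lambda_{k+1}).$$

Since $e^{-k\tau_k}=m_{k-1}/m_k$, these identities give

$$P_k=e^{-k\tau_k}P_{k-1}+(1-e^{-k\tau_k})\,\Pi_k/k.$$

Lemma A.2, applied in $E_k$, completes the induction and proves (2.4).

The choices $\psi(t)=\pm t$ give $\mathbb Evv^*=P$. For a score $\rho$, the function $\min(\phi(t),Lt)$ is concave and Lipschitz, and it increases to $\phi(t)$ as $L\to\infty$. Apply (2.4) to its negative and use monotone convergence to obtain the last claim. ∎

*Proof of Theorem 2.4.* For each unit $u$, the matrix $uu^*$ is feasible in (2.2). Thus $f_\rho(u)\le\alpha_\rho$, and $\alpha_\rho>0$ because $X\neq0$. Theorem 2.3 gives

$$\mathbb Ef_\rho(v)\ge\sum_i\bar\rho\big(\sqrt{x_i^*Px_i}\big)\ge\kappa\sum_i\phi(x_i^*Px_i)=\kappa\alpha_\rho.\tag{A.1}$$

Let $q=\mathbb P\{f_\rho(v)\le\theta\kappa\alpha_\rho\}$. Then $\kappa\le q\theta\kappa+(1-q)$, so $q\le(1-\kappa)/(1-\theta\kappa)$. Independence of the trials yields (2.5).

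If $P$ instead solves the relaxation for $\bar\rho$, the first sum in (A.1) equals $\alpha_{\bar\rho}\ge\mathrm{OPT}_{\bar\rho}$. ∎

## Appendix B. Proof of Proposition 2.5

Concavity gives $\Phi(P)\ge(1-\varepsilon)^2\alpha_\rho$. By construction, $P\succeq\varepsilon I/(2p)$ and $m_1\ge\varepsilon/2$. Hence $r=1$ and

$$\sum_kk\tau_k=\log(1/m_1)\le\log(2/\varepsilon).$$

**A coupling.** Let $A_s$ be an antisymmetric $k\times k$ matrix whose entries above the diagonal are independent standard Brownian motions. Put $d=k-1$. The solution of

$$dM=(dA)\,M-\tfrac d2M\,ds,\qquad M_0=I,$$

is orthogonal, and $M_sw$ is spherical Brownian motion for each unit $w$. Since $(dA)^*dA=d\,I\,ds$, Itô's formula gives

$$\mathbb EM_h=e^{-dh/2}I,\qquad\mathbb EA_h^*M_h=dh\,e^{-dh/2}I,\qquad\mathbb EA_h^*A_h=dh\,I.$$

Here $dh$ denotes the product of $d$ and $h$. The matrix $\tilde M=e^{-dh/2}(I+A_h)$ therefore satisfies

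$$\mathbb E\tilde M^*M_h=\mathbb E\tilde M^*\tilde M=e^{-dh}(1+dh)\,I.\tag{B.1}$$

Start $v$ and $\tilde v$ at the same point from Step 3(a). At every step, use a fresh copy of $A$ to multiply $v$ by $M_h$ and $\tilde v$ by $\tilde M$. The final $v$ is an exact trial. For unit $w$, the vector $A_hw$ is centered normal with covariance $h(I-ww^*)$. Hence $\hat v=\tilde v/\|\tilde v\|_2$ has the law of the random walk.

By (B.1) and independence, both $\mathbb E\langle v,\tilde v\rangle$ and $\mathbb E\|\tilde v\|_2^2$ equal the product of the factors $e^{-dh}(1+dh)$ over all steps. Since $1-e^{-t}(1+t)\le t^2/2$ for $t\ge0$,

$$\mathbb E\|v-\hat v\|_2^2\le4\,\mathbb E\|v-\tilde v\|_2^2\le\frac2N\sum_k(k\tau_k)^2\le\frac{\varepsilon^9}{2p}.$$

**The effect on the score.** Fix an observation $x\ne0$. Put $a=x^*Px$, $y=\langle x,v\rangle$ and $\hat y=\langle x,\hat v\rangle$. Since $a\ge\varepsilon\|x\|_2^2/(2p)$, we have $\mathbb E(y-\hat y)^2\le\varepsilon^8a$. Markov's inequality and (2.4) give

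$$\mathbb P\{|y-\hat y|>\varepsilon^3\sqrt a\}\le\varepsilon^2,\qquad\mathbb P\{|y|\le\varepsilon^2\sqrt a\}\le\mathbb E(2-g^2/\varepsilon^4)_+\le3\varepsilon^2.$$

Let $B$ be the union of these events. Outside $B$, we have $|\hat y|\ge(1-\varepsilon)|y|$, so $\rho(\hat y)\ge(1-\varepsilon)^2\rho(y)$.

Approximating $t^2$ from below in (2.4) gives $\mathbb Ey^4\le3a^2$. By (2.1), it follows that $\mathbb E\rho(y)^2\le4\phi(a)^2$. Cauchy–Schwarz then gives $\mathbb E[\rho(y)1_B]\le4\varepsilon\phi(a)$. Therefore

$$\mathbb E\rho(\hat y)\ge(1-\varepsilon)^2(\kappa-4\varepsilon)\,\phi(a).$$

Sum over the observations and use $(1-\varepsilon)^4(\kappa-4\varepsilon)\ge\kappa-8\varepsilon$. ∎

## Appendix C. Proof of Theorem 2.1

The construction and the decoding argument follow [GRSW16, BRS15]. We give the details because a general score needs a different estimate in the No case.

A *label cover* instance consists of a regular graph $(V,E)$ and maps $\pi_{e,q}:[R]\to[R']$, one for each edge $e$ and endpoint $q$. A labeling $\ell:V\to[R]$ satisfies $e=\{q,q'\}$ if $\pi_{e,q}(\ell(q))=\pi_{e,q'}(\ell(q'))$.

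**Lemma C.1** ([GRSW16], as stated in [BRS15, Theorem 2.1]). *For all $\zeta,\gamma>0$, there are integers $R,R'$ depending on $(\zeta,\gamma)$ and an integer $T$ depending only on $\zeta$ with the following property. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\zeta$. This holds even under the following promises.*

1. *For each vertex $q$ and labels $i\ne j$, at most a fraction $\gamma$ of the edges at $q$ have $\pi_{e,q}(i)=\pi_{e,q}(j)$.*
2. *Every fiber of every $\pi_{e,q}$ has at most $T$ elements.*
3. *A set containing a fraction $\beta$ of the vertices spans at least $\beta^2|E|/2$ edges.*

Choose $s'>s$ with $\bar\rho(s')\le\bar\rho(s)+\varepsilon/2$. Put $\eta=\varepsilon/6$ and $\psi(t)=\phi(s'^2t)$. For a vector $z$ and a uniformly random sign vector $\sigma$, define

$$\Delta(z)=\mathbb E\psi(\langle\sigma,z\rangle^2)-\mathbb E\psi(g^2\|z\|_2^2).$$

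**Lemma C.2.** *There are constants $L\ge1$ and $\beta\in(0,1)$, independent of the dimension, for which the following holds. Call $z$ peaked if $\|z\|_2\le L$ and $\|z\|_\infty\ge\beta$. Then $\Delta(z)\le\eta/\beta$ for peaked $z$, and $\Delta(z)\le\eta(1+\|z\|_2^2)$ for all other $z$.*

*Proof.* Write $\psi(t)=ct+\psi_0(t)$ with $c=\lim_{t\to\infty}\psi(t)/t$. The function $\psi_0$ is nonnegative, concave and nondecreasing, and it is $o(t)$ at infinity. The linear part cancels in $\Delta$, so Jensen's inequality gives $\Delta(z)\le\psi_0(\|z\|_2^2)$. Choose $L\ge1$ such that $\psi_0(t)\le\eta t$ for $t\ge L^2$. This handles the case $\|z\|_2>L$.

We claim that, for small $\beta$, we have $\Delta(z)\le\eta$ whenever $\|z\|_2\le L$ and $\|z\|_\infty<\beta$. Otherwise there is a sequence with $\Delta(z)>\eta$, $\|z\|_\infty\to0$ and $\|z\|_2\to a$. By the Lindeberg central limit theorem, $\langle\sigma,z\rangle$ converges in law to $ag$. The variables $\psi_0(\langle\sigma,z\rangle^2)$ are uniformly integrable, because $\psi_0(t)=o(t)$ and the second moments of $\langle\sigma,z\rangle$ are bounded. Thus $\Delta(z)\to0$, a contradiction.

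Finally, decrease $\beta$ until $\beta\psi_0(L^2)\le\eta$. ∎

*Proof of Theorem 2.1.* Choose the parameters in the following order:

$$\zeta=\frac{\beta^6}{64L^4},\qquad T=T(\zeta),\qquad M=\frac{16T^2L^2}{\beta^2},\qquad\gamma=\frac{\beta^2}{4M^2}.$$

Take an instance from Lemma C.1. Let $\mathcal H$ be the space of vectors $z=(z_q)_{q\in V}$, with $z_q\in\mathbb R^R$, such that

$$\sum_{i\in\pi_{e,q}^{-1}(j)}z_q(i)=\sum_{i\in\pi_{e,q'}^{-1}(j)}z_{q'}(i)\qquad\text{for all }e=\{q,q'\}\in E,\ j\in[R'].\tag{C.1}$$

Its orthogonal projector $\Pi$ is rational and computable in polynomial time. Choose a rational $\lambda$ of polynomial bit length with $s\le\lambda/\sqrt{|V|}\le s'$. For each $(q,\sigma)\in V\times\{\pm1\}^R$, define an observation by

$$\langle x_{q,\sigma},u\rangle=\lambda\,\langle\sigma,(\Pi u)_q\rangle.$$

**The Yes case.** Given a satisfying labeling $\ell$, let $z_q$ be the standard basis vector with index $\ell(q)$. Then $z\in\mathcal H$. The unit vector $u=z/\sqrt{|V|}$ has $|\langle x_{q,\sigma},u\rangle|\ge s$ for every observation.

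**The No case.** Fix a unit vector $u$, and put $z=\sqrt{|V|}\,\Pi u$. The average of $\|z_q\|_2^2$ is at most one. We claim that less than a fraction $\beta$ of the blocks $z_q$ are peaked.

Suppose otherwise. For each peaked block, set

$$A_q=\{i:|z_q(i)|\ge\beta/2\},\qquad B_q=\{i:|z_q(i)|\ge\beta/(4T)\}.$$

Then $1\le|A_q|\le4L^2/\beta^2$ and $|B_q|\le M$. By promise 3, at least $\beta^2|E|/2$ edges join two peaked blocks. By promise 1, at most $\gamma M^2|E|=\beta^2|E|/4$ of them have an endpoint $q$ where $\pi_{e,q}$ is not injective on $B_q$.

Consider a remaining edge $e=\{q,q'\}$. Choose $i$ with $|z_q(i)|\ge\beta$, and let $j=\pi_{e,q}(i)$. The other entries in this fiber lie outside $B_q$. By promise 2, the left side of (C.1) has magnitude at least $3\beta/4$. On the right side, at most one index lies in $B_{q'}$, and the rest contribute at most $\beta/4$. Hence some $i'\in A_{q'}$ has $\pi_{e,q'}(i')=j$.

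Label each peaked vertex independently and uniformly from $A_q$, and label the others arbitrarily. The expected fraction of satisfied edges is at least $(\beta^2/4)(\beta^2/(4L^2))^2=\zeta$. This contradiction proves the claim.

Lemma C.2 now bounds the average of $\Delta(z_q)$ by $3\eta$. The map $t\mapsto\mathbb E\psi(g^2t)$ is concave and nondecreasing, so

$$\frac{f_\rho(u)}n\le\frac1{|V|}\sum_q\mathbb E\psi(g^2\|z_q\|_2^2)+3\eta\le\bar\rho(s')+\frac\varepsilon2\le\bar\rho(s)+\varepsilon.$$

For the final assertion of the theorem, choose $s$ so that $\bar\rho(s)/\rho(s)$ is close to $\kappa(\rho)$, and take $\varepsilon$ small. ∎

## Appendix D. Proof of Fact 2.2 and Theorem 3.1

Put $A=XX^*$, and let $Z=RR^*$ solve (2.3). That program and its dual are strictly feasible. Strong duality and complementary slackness provide a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ with

$$D\succeq A,\qquad\operatorname{trace}D=\alpha_\star^2,\qquad AR=DR.\tag{D.1}$$

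*Proof of Fact 2.2.* The density matrix $P=X^*ZX/\alpha_\star^2$ satisfies

$$x_i^*Px_i=(AZA)_{ii}/\alpha_\star^2=d_i^2/\alpha_\star^2.$$

Hence $\alpha_\rho\ge\alpha_\star$. Conversely, restrict to the nonzero rows of $X$, for which $d_i>0$. The relation $D\succeq XX^*$ implies $\sum_ix_ix_i^*/d_i\preceq I$. For any density matrix $P$, Cauchy–Schwarz gives

$$\sum_i\sqrt{x_i^*Px_i}\le\Big(\sum_id_i\Big)^{1/2}\Big(\sum_i\frac{x_i^*Px_i}{d_i}\Big)^{1/2}\le\alpha_\star.\qquad∎$$

Now set $w_i=d_i/\alpha_\star^2$. These weights are nonnegative and sum to one. Let $H_4(t)=t^4-6t^2+3$, and define

$$Q=\sum_iw_iH_4(z_i),\qquad\omega=\sum_{i,j}w_iw_jZ_{ij}^4>0,$$

where $z=R\xi$ is the Gaussian vector of an MDR trial.

**Lemma D.1.** $\mathbb EQ^4\le368064\,\omega^2$.

*Proof.* Let $r_i$ be the rows of $R$, which are unit vectors. The tensor $\mathcal T=\sum_iw_ir_i^{\otimes4}$ has squared Frobenius norm $\omega$.

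Consider four groups of four points. The diagram formula [Jan97, Ch. 3] expresses $\mathbb E\prod_{a=1}^4H_4(z_{i_a})$ as a sum over the perfect matchings of these points that have no pair inside a group. Each term is a product, in which a pair joining groups $a$ and $b$ contributes the factor $Z_{i_ai_b}$.

After summing with the weights $w_i$, each matching contributes a full contraction of four copies of $\mathcal T$, with no copy contracted against itself. Evaluate it by absorbing one copy at a time. Each absorption is a matrix product after flattening, and the Frobenius norm is submultiplicative. Thus each contribution is at most $\omega^2$.

The number of matchings is $\mathbb EH_4(g)^4$. The monic Hermite polynomials satisfy $H_4^2=H_8+16H_6+72H_4+96H_2+24$, so this number equals

$$8!+16^2\cdot6!+72^2\cdot4!+96^2\cdot2!+24^2=368064.\qquad∎$$

*Proof of Theorem 3.1.* Let $c=\sqrt{2/\pi}$, and define

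$$h(t)=|t|-\tfrac c2(1+t^2),\qquad F=\sum_iw_ih(z_i).$$

We have $\|Xv\|_1\ge y^*Xv=\|X^*y\|_2$. By (D.1), $Az=Dz$. Expanding $(y-cz)^*A(y-cz)\ge0$ therefore gives

$$\|Xv\|_1^2\ge y^*Ay\ge\sum_id_i\big(2c|z_i|-c^2z_i^2\big)=\alpha_\star^2\,(c^2+2cF).$$

It suffices to bound $\mathbb P\{F>0\}$ from below.

The first, third and fifth absolute moments of $g$ are $c$, $2c$ and $8c$. It follows that $c(1+t^2)/2$ is the Hermite projection of $|t|$ onto degrees at most two. The function $h$ thus contains only even degrees $k\ge4$, and

$$\mathbb Eh(g)^2=1-\frac3\pi,\qquad\mathbb E[h(g)H_4(g)]=-c.$$

Let $a_k$ be the coefficients of $h$ in the orthonormal Hermite basis. Since $|Z_{ij}|\le1$,

$$\mathbb EF=0,\qquad\mathbb EF^2=\sum_ka_k^2\sum_{i,j}w_iw_jZ_{ij}^k\le\Big(1-\frac3\pi\Big)\omega,\qquad\mathbb E[FQ]=-c\,\omega.$$

Because $F$ is centered, Cauchy–Schwarz gives $(\mathbb E|F|)^2=4(\mathbb EF_+)^2\le4\,\mathbb P\{F>0\}\,\mathbb EF^2$. Apply Hölder's inequality to $|F|^{1/2}\cdot|F|^{1/2}\cdot|Q|$ with exponents $2,4,4$, and then use Lemma D.1:

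$$c^4\omega^4\le(\mathbb E|F|)^2\,\mathbb EF^2\,\mathbb EQ^4\le4\,\mathbb P\{F>0\}\Big(1-\frac3\pi\Big)^2\,368064\,\omega^4.$$

Since $c^4=4/\pi^2$, this is the stated bound for one trial. Independence gives the bound for $K$ trials. ∎
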